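# Additive, invariant and convex roughness penalties for multivariate densities

Claude

*Autonomous unpublished manuscript*

## SUMMARY

A roughness penalty, specified in every dimension, is called polynomial if it is the expectation of a polynomial in $\log f$ and its derivatives, of any order. We show that a polynomial penalty is additive over independent coordinates, orthogonally invariant and convex in $f$ only if it is, apart from a constant, a nonnegative combination of three functionals:
$$\int f\log f\,dx,\qquad \int \frac{|\nabla f|^2}{f}\,dx,\qquad \int \frac{(\Delta f)^2}{f}\,dx .$$
If convexity is replaced by superadditivity, only the first two survive. In four or more dimensions all these combinations leave the penalized likelihood unbounded. We also construct, from the observed information, a nonpolynomial family that has all the properties mentioned. Its rapidly growing members bound the penalized likelihood in every dimension, and give consistent estimates when the true density has finite penalty. Densities are assumed throughout to be smooth, positive and light-tailed.

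## 1. INTRODUCTION

To estimate a density by penalized likelihood one must first decide what roughness is. In several dimensions there are many ways of combining derivatives, and one would like the choice to follow from a few principles.

Good & Gaskins (1971, §§ 9, 10) proposed two. The penalty should be additive when the coordinates are independent, and it should not depend on the coordinate system once a metric is given. With $\gamma=\sqrt f$, their first term $4\int|\nabla\gamma|^2dx$ meets both requirements, and is also convex in $f$. Their second term is more troublesome. The version $\sum_i\int(\partial_i^2\gamma)^2dx$ is additive but depends on the axes. The tensorial version reduces, for the Euclidean metric, to a multiple of $\int(\Delta\gamma)^2dx$, which is not additive.

We ask which penalties are additive, invariant and convex at once. For polynomial integrands the answer is complete, without any bound on the order of the derivatives. It shows that a usable penalty in high dimensions must be sought outside that class, and we then supply one.

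## 2. THE BASIC CONDITIONS

Write $\ell=\log f$. Let $\mathcal D_p$ be the class of positive, infinitely differentiable probability densities on $\mathbb R^p$ such that $f\le Ce^{-\delta|x|^2}$ for some $C,\delta>0$, and such that $\ell$ and each of its derivatives has at most polynomial growth. Partial integrations in this class produce no boundary terms. The standard normal density is denoted by $\varphi_p$, or by $\varphi$ when $p=1$.

The class is closed under finite mixtures, products, nonsingular affine maps and *tilting*, that is, multiplication by $e^{\mu\cdot x}$ followed by normalization. It is also closed under passage to a marginal $f_1(x)=\int f(x,y)\,dy$. Indeed $f_1\ge\exp\{-C(1+|x|)^K\}$ for some $K\ge1$, and splitting the integral at $|y|=C'(1+|x|)^K$ shows that the conditional moments of $y$ grow at most polynomially in $x$.

Given observations $X_1,\dots,X_N$ and a penalty $\Phi_p$, the score is
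$$\omega(f)=\sum_i\log f(X_i)-\Phi_p(f).\tag{1}$$
By a penalty we mean a whole sequence $\Phi_1,\Phi_2,\dots$ of functionals on $\mathcal D_1,\mathcal D_2,\dots$. It is *polynomial* if
$$\Phi_p(f)=\int f\,P_p[\ell]\,dx,\tag{2}$$
where $P_p$ is a polynomial, with constant real coefficients, in $\ell$ and finitely many of its partial derivatives. Neither its degree nor its order need be bounded as $p$ varies. Examples are the entropy, the even moments of $|\nabla\ell|$, and the integral of any quadratic form in the derivatives of $\gamma$.

A penalty is *additive* if
$$\Phi_p(f_1\otimes\cdots\otimes f_p)=\Phi_1(f_1)+\cdots+\Phi_1(f_p)\qquad(f_i\in\mathcal D_1).\tag{3}$$
It is *invariant* if $\Phi_p$ is unchanged by orthogonal transformations of $\mathbb R^p$, and *convex* if each $\Phi_p$ is convex under mixtures. Convexity says that averaging densities does not create roughness. It also makes (1) concave, so that a local maximum is global.

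Finally, a penalty is *superadditive* if, for every $f\in\mathcal D_{p+p'}$ with marginals $f_1\in\mathcal D_p$ and $f_2\in\mathcal D_{p'}$,
$$\Phi_{p+p'}(f)\ge\Phi_p(f_1)+\Phi_{p'}(f_2),\quad\text{with equality when } f=f_1\otimes f_2.\tag{4}$$

## 3. CLASSIFICATION

Put
$$S=\int f\log f\,dx,\qquad I=\int\frac{|\nabla f|^2}{f}\,dx,\qquad B=\int\frac{(\Delta f)^2}{f}\,dx.\tag{5}$$
The functional $I$ is the Fisher information about a small displacement of the density. Likewise $B$ is the Fisher information about a small blurring, that is, about $t$ in $\partial f/\partial t=\Delta f$.

**THEOREM 1.** *A polynomial penalty is additive, invariant and convex if and only if*
$$\Phi_p=cp+aS+\alpha I+\beta B\qquad(a,\alpha,\beta\ge0),\tag{6}$$
*with constants that do not depend on $p$.*

**THEOREM 2.** *A polynomial penalty is invariant and superadditive if and only if it has the form (6) with $\beta=0$.*

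The sufficiency in Theorem 1 is immediate. The integrands in (5) are convex functions of $(f,\nabla f,\Delta f)$, and all three functionals are invariant. The additivity of $S$ and $I$ is familiar. That of $B$ holds because, for a product, $\Delta f/f=\sum f_i''/f_i$ is a sum of independent variables of mean zero. The necessity is proved in §§ 5–8, and Theorem 2 in § 9.

Any two of the three conditions allow derivatives of arbitrarily high order $k$. Thus $\sum_i\int(\partial_i^kf)^2/f$ is additive and convex, $\int(\Delta^kf)^2/f$ is invariant and convex, and $\int f\|\nabla^k\ell\|^2$ is additive and invariant. Here $\|\cdot\|^2$ is the sum of the squares of the components.

## 4. COMPARISON WITH OTHER RESULTS

The closest earlier result known to us is that of Ván (2006). He showed that a smooth isotropic integrand depending on $f$ and $\nabla f$, and additive at each point, gives a combination of $S$ and $I$. He also gave expressions involving second derivatives, but left their convexity unresolved. His first-order theorem does not assume a polynomial integrand or convexity. Theorem 1 assumes both, but covers all orders and requires additivity only of the integral. The latter difference matters, since $(\Delta f/f)^2$ is not additive at each point.

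The superadditivity of $S$ is classical, and that of $I$ is due to Carlen (1991). Theorem 2 is a converse to these inequalities, in the spirit of the characterization of discrete entropies by Aczél, Forte & Ng (1974).

The univariate functionals $\int(f^{(k)})^2/f$ were introduced by Lions & Toscani (1995), and their properties, including convexity, were developed by Bobkov (2024). Inequality (10) below is the known connection between convex functionals and proper local scoring rules (Parry, Dawid & Lauritzen, 2012; Ehm & Gneiting, 2012). Existence and uniqueness for the original univariate estimators were examined by de Montricher, Tapia & Thompson (1975).

## 5. REDUCTION OF THE PENALTY

The *weight* of a monomial is the total number of differentiations in it. A polynomial is *reduced* if it contains no first derivatives of $\ell$. A nonzero reduced polynomial can be written as $\sum\ell^kP_{wk}$, where $P_{wk}$ has weight $w$ and involves only derivatives of order two or more. Its *leading part* is the nonzero $P_{wk}$ with the greatest $w$ and, for that $w$, the greatest $k$. If $f_\lambda(x)=\lambda^pf(\lambda x)$, the leading part satisfies
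$$\frac{\Phi_p(f_\lambda)}{\lambda^w(p\log\lambda)^k}\longrightarrow\int fP_{wk}[\ell]\,dx\qquad(\lambda\to\infty).\tag{7}$$

**LEMMA 1.** *Every functional (2) has exactly one reduced integrand. If the penalty is invariant, this integrand is an invariant polynomial. If the penalty is additive, the reduced integrands satisfy the polynomial identity*
$$P_p[\ell_1(x_1)+\cdots+\ell_p(x_p)]=P_1[\ell_1]+\cdots+P_1[\ell_p].\tag{8}$$

*Proof.* Let $M$ be a monomial in the derivatives of $\ell$, and let $q_k$ be the polynomial for which $q_k(t)+q_k'(t)=t^k$. Then
$$\int f\ell^k(\partial_i\ell)M\,dx=-\int fq_k(\ell)\,\partial_iM\,dx .$$
Each monomial on the right has fewer first derivatives than the one on the left. Repetition gives a reduced integrand.

For uniqueness, suppose that a nonzero reduced polynomial gives the zero functional. By (7), so does its leading part. Tilting does not alter $P_{wk}[\ell]$, and therefore $\int e^{\mu\cdot x}fP_{wk}[\ell]\,dx=0$ for every $\mu$. By the uniqueness of Laplace transforms, $P_{wk}[\ell]\equiv0$ for every $f$. This is impossible, since finitely many derivatives of $\ell$ can be prescribed arbitrarily at a point.

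Uniqueness gives the assertion about invariance. It also shows that the functionals defined by distinct reduced monomials are linearly independent on $\mathcal D_1$. Their $p$-fold products are then linearly independent as functions of $(f_1,\dots,f_p)$, and comparison of coefficients in (3) gives (8). ∎

## 6. CONSEQUENCES OF CONVEXITY

Call $\Psi(f)=\int fP[\ell]\,dx$ *pure of weight $w$* if $P$ is nonzero, involves only derivatives of order two or more, and has all its monomials of weight $w>0$. The same formula defines $\Psi$ on positive multiples of densities, and makes it homogeneous of degree one. Writing $\ell_\nu=\partial^\nu\ell$ for a multi-index $\nu$, put
$$V[\ell]=P[\ell]+\sum_\nu(-1)^{|\nu|}e^{-\ell}\,\partial^\nu\!\left(e^\ell\,\frac{\partial P}{\partial\ell_\nu}\right).\tag{9}$$
This is a polynomial of weight $w$ in the derivatives of $\ell$, and $\int fV[\log f]\,dx=\Psi(f)$.

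**LEMMA 2.** *Let $\Psi$ be pure and convex, and let $g$ be a positive multiple of a member of $\mathcal D_p$. Then*
$$\Psi(g)\ge\int gV[\ell]\,dx\tag{10}$$
*in each of two cases: (a) $e^\ell$ is a multiple of a member of $\mathcal D_p$ and $ge^{-\ell}$ is bounded; (b) $\ell$ is a linear function plus a finite trigonometric sum.*

*Proof.* In case (a), put $f=e^\ell$. Convexity and homogeneity give $\Psi(f+tg)\le\Psi(f)+t\Psi(g)$ for $t\ge0$. Since $g/f$ is bounded and its derivatives have polynomial growth, we may differentiate under the integral at $t=0$. Partial integration then gives (10). In case (b), apply (a) to $\ell-\delta|x|^2$ and let $\delta\downarrow0$. ∎

**LEMMA 3.** *If $\Psi$ is pure and convex, then $\Psi(\varphi_p)>0$.*

*Proof.* Taking $\ell=0$ in (10) shows that $\Psi\ge0$. If $\Psi(\varphi_p)=0$, then by convexity $\Psi$ vanishes on all finite positive combinations of translates of $\varphi_p$. These are the functions $f=\varphi_p\sum c_ke^{\mu_k\cdot x}$ with $c_k>0$. The family is closed under tilting, so the Laplace transform argument gives $P[\log f]\equiv0$ for each of its members.

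Their Taylor polynomials of any fixed order at the origin form a convex cone. It spans the space of such polynomials, because the monomials in $\mu$ are linearly independent, and so it has an interior point. Hence $P$ vanishes on an open set, which is a contradiction. ∎

The next lemma is the main step.

**LEMMA 4.** *If $p=1$ and $\Psi$ is pure of weight $w$ and convex, then the linear term $\ell^{(w)}$ occurs in $P$ with a nonzero coefficient.*

*Proof.* Let $j$ be the least degree of a monomial in $P$, and let $P^*$ be the sum of the terms of that degree. Suppose that $j\ge2$. Then $P[\mu x]=V[\mu x]=0$ for all $\mu$.

We first show that $j$ is even. Let $u$ be smooth with compact support. Take a multiple $f$ of a member of $\mathcal D_1$ that equals $e^{\mu x}$ near that support, and put $g=fe^{\epsilon u}$. By (10),
$$\int e^{\mu x+\epsilon u}P[\epsilon u]\,dx=\Psi(g)-\Psi(f)\ge\int(g-f)V[\log f]\,dx=0 .$$
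If $j$ were odd, small $\epsilon$ of both signs would give $\int e^{\mu x}P^*[u]\,dx=0$ for all $\mu$ and $u$, whence $P^*=0$.

Now replace each monomial $u^{(k_1)}\cdots u^{(k_j)}$ in $P^*[u]$ by the average of $z_1^{k_1}\cdots z_j^{k_j}$ over all permutations of the variables. The result $\Pi(z_1,\dots,z_j)$ is nonzero, symmetric, homogeneous of degree $w$, and divisible by $(z_1\cdots z_j)^2$. Write
$$\Pi=(z_2+\cdots+z_j)^s\rho,$$
with $s\ge0$ as large as possible. There are then real numbers $\mu_0,\eta_2,\dots,\eta_j$ such that $\sum\eta_k=0$ and $\rho(-\mu_0,i\eta_2,\dots,i\eta_j)\ne0$. For large $\lambda$, put
$$\mu=\lambda\mu_0,\qquad \xi_k=\lambda\eta_k+\frac1{j-1},\qquad u=2\sum_{k=2}^j\cos(\xi_kx+\theta_k),$$
so that $\sum\xi_k=1$. By (9), uniformly in $x$, $\theta$ and $0<\epsilon\le1$,
$$V[\mu x+\epsilon u]=\epsilon^{j-1}W+O(\epsilon^j\lambda^w),\qquad W=\sum_k\Big(-\mu-\frac d{dx}\Big)^k\frac{\partial P^*[u]}{\partial u^{(k)}}.\tag{11}$$

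Regard $W$ as a trigonometric polynomial in the phases. It has degree $j-1$ in $u$, so the term in $\exp\{i(\theta_2+\cdots+\theta_j)\}$ arises only by using each cosine once. Its coefficient is
$$j!\,\Pi(-\mu-i,\,i\xi_2,\dots,i\xi_j)\,e^{ix}=j!\,i^s\lambda^{w-s}\{\rho(-\mu_0,i\eta_2,\dots,i\eta_j)+o(1)\}\,e^{ix}.$$
Since $\int\varphi e^{ix}dx\ne0$, the real function $\int\varphi W\,dx$ of the phases has a Fourier coefficient of modulus at least $c_1\lambda^{w-s}$, with $c_1>0$. This function changes sign when all phases are increased by $\pi$, because $j-1$ is odd. Its maximum is therefore at least $c_1\lambda^{w-s}$. With the maximizing phases, (10) and (11) give
$$\Psi(\varphi)\ge c_1\epsilon^{j-1}\lambda^{w-s}-C\epsilon^j\lambda^w.\tag{12}$$

Suppose that $j\ge4$. By symmetry, $\Pi$ is divisible by the $s$th power of each of the $j$ sums that omit one variable. No two of these sums and the variables $z_1,\dots,z_j$ are proportional, so $w\ge sj+2j$. Take $\epsilon=\epsilon_0\lambda^{-s}$, where $0<\epsilon_0<\min(1,c_1/C)$. The right side of (12) is a positive multiple of $\lambda^{w-sj}$ and tends to infinity, which is a contradiction.

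Suppose instead that $j=2$. Then $s\ge2$ and $w\ge2s$. Also $\xi_2=1$, so the derivatives of $u$ are bounded independently of $\lambda$. A term of $V$ containing at least two such derivatives contains $\mu$ to a power at most $w-2$. The last term in (12) can thus be replaced by $C\epsilon^2\lambda^{w-2}$. Taking $\epsilon=\lambda^{1-s}$ gives $\Psi(\varphi)\ge(c_1\lambda-C)\lambda^{w-2s}$, again a contradiction. ∎

## 7. PASSAGE TO MANY DIMENSIONS

Let the polynomial penalty be additive, invariant and convex, with reduced integrands $P_p$. We show that no monomial has weight greater than four.

The left side of (8), for $p=2$, depends on the undifferentiated values $\ell_1$ and $\ell_2$ only through their sum. Hence $\partial P_1/\partial\ell$ takes the same value at any two arguments. Thus $P_1=a\ell+P^0$, where $P^0$ involves only derivatives. Put $\ell_0=-\tfrac12|x|^2$. Evaluating (8) at the origin for $\ell_i=t/p-\tfrac12\lambda^2x_i^2$ gives
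$$\sum_{w,k}t^k\lambda^wP_{wk}[\ell_0]=at+pP^0[-\tfrac12\lambda^2x^2],\tag{13}$$
where the $P_{wk}$ are the parts of $P_p$.

If the leading part of $P_p$ has positive weight $w$, then by (7) it defines a pure convex functional. Its constant value at $\ell_0$ is positive by Lemma 3. So (13) shows that $k=0$ and that weight $w$ occurs in $P_1$. Conversely, (8) shows that the greatest weight in $P_p$ is at least that in $P_1$. It follows that all the $P_p$ have the same greatest weight $w$. We may assume that $w>0$. By (7), their leading parts then define a pure, additive, invariant and convex penalty $\Psi_p$.

The linearization of the integrand of $\Psi_p$ at $\ell_0$ is a differential operator with constant coefficients. By Lemma 1 it commutes with orthogonal transformations, and so equals $F(\Delta)$ for some polynomial $F$. Perturbing only $\ell_1$ in (8) shows that $F$ is the same for all $p$. Lemma 4 now implies that $w=2m$ and that $F$ has degree exactly $m$. Let $\kappa\neq0$ be its leading coefficient.

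For $g\in\mathcal D_1$ with $g/\varphi$ bounded, (9), (10) and additivity give
$$p\{\Psi_1(g)-\Psi_1(\varphi)\}\ge\int g^{\otimes p}\,\frac{F(\Delta)\varphi_p}{\varphi_p}\,dx.\tag{14}$$
Let $He_n=(-1)^n\varphi^{(n)}/\varphi$ be the Hermite polynomials, and put $h_n=\int g\,He_{2n}\,dx$. By the multinomial theorem,
$$M_k:=\int g^{\otimes p}\,\frac{\Delta^k\varphi_p}{\varphi_p}\,dx$$
is the coefficient of $t^k/k!$ in the formal series $(\sum_n h_nt^n/n!)^p$.

Choose smooth functions $\chi_1,\chi_2$ of compact support with $\int\chi_iHe_{2n}\,dx=\delta_{in}$ for $n=0,1,2$. Fix $\tau>0$ so small that $\varphi-\tau^2\chi_2>0$. Since $He_m$ takes both signs, we can fix $\theta$ so that $\kappa He_m(\theta/\tau)>0$. For large $p$ take
$$g=\varphi+\theta p^{-1/2}\chi_1-\tau^2\chi_2 .$$
Then $h_0=1$, $h_1=\theta p^{-1/2}$, $h_2=-\tau^2$, and each other $h_n$ is bounded in $p$. When $t$ is replaced by $t/\sqrt p$, the formal series converges term by term to $\exp(\theta t-\tfrac12\tau^2t^2)$. Hence
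$$p^{-k/2}M_k\to\tau^kHe_k(\theta/\tau).$$
The right side of (14) is therefore asymptotic to a positive multiple of $p^{m/2}$, while the left side is $O(p)$. Consequently $m\le2$, as required.

## 8. CHOICE OF THE COEFFICIENTS

An invariant reduced polynomial of weight at most four is a combination of
$$1,\quad\Delta\ell,\quad\Delta^2\ell,\quad\|\nabla^2\ell\|^2,\quad(\Delta\ell)^2,$$
with coefficients that are polynomials in $\ell$. The last two expressions coincide when $p=1$. Identity (8), with $P_1=a\ell+P^0$, excludes $(\Delta\ell)^2$ for $p\ge2$. It also shows that the coefficient of $1$ is $cp+a\ell$ and that the remaining coefficients are constants independent of $p$.

Put $A=\int f\|\nabla^2\ell\|^2dx$. Partial integration gives $I=-\int f\Delta\ell\,dx$ and
$$B=\int f\,\Delta(\Delta\ell+|\nabla\ell|^2)\,dx=2A-\int f\Delta^2\ell\,dx .$$
Hence $\Phi_p=cp+aS+\alpha I+\beta B+bA$. It remains to prove that $b=0$ and $a,\alpha,\beta\ge0$.

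Along $f(1+tv)$, the coefficient of $t^2$ in this functional is
$$Q=\int f\Big\{\tfrac12av^2+\alpha|\nabla v|^2+\beta(\Delta v+2\nabla\ell\cdot\nabla v)^2+b\big(\|\nabla^2v\|^2-2\,\nabla v^{\mathsf T}\nabla^2\ell\,\nabla v\big)\Big\}dx.\tag{15}$$
We claim that $Q\ge0$ for every smooth $v$ of compact support and every smooth positive $f$ defined near that support. For small $\delta$, extend $\delta f$ to a member of $\mathcal D_p$, and subtract from $v$ its mean under this density. Convexity gives $\delta Q+O(\delta^2)\ge0$, which proves the claim.

Replacing $f(x)$ and $v(x)$ by $f(\lambda x)$ and $v(\lambda x)$ multiplies the four terms of (15) by $1,\lambda^2,\lambda^4,\lambda^4$, apart from a common factor. Thus $a\ge0$, and the sum of the last two terms is nonnegative.

Now let $r=|x|$ and take
$$f=r^{-p/3},\qquad v=r^z\chi(r),\qquad z=2-\tfrac13p,$$
where $\chi$ is smooth with compact support in $(0,\infty)$. Then
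$$\Delta v+2\nabla\ell\cdot\nabla v=r^z\{\chi''+(z+1)\chi'/r\}.\tag{16}$$
If $\chi$ were identically one, (16) would vanish, and the expression multiplying $b$ in (15) would be
$$z^2\{(z-1)^2+p-1-\tfrac23p\}\,r^{2z-4}=\tfrac19z^2p(p-3)\,r^{2z-4}.$$
Note that $f\,r^{2z-4}r^{p-1}=1/r$. Take $\chi(r)=\chi_0(T^{-1}\log r)$, with $\chi_0$ smooth, nonzero and of compact support. As $T\to\infty$, the sum of the last two terms of (15), divided by $T$, tends to a positive multiple of $b\,z^2p(p-3)$. The cases $p=2$ and $p=4$ force $b=0$.

For general $\chi$, the inequality $Q\ge0$ now reads
$$\int_0^\infty r^3\Big[\tfrac12a\chi^2+\alpha\Big(\chi'+\frac{z\chi}r\Big)^2+\beta\Big\{\chi''+\frac{(z+1)\chi'}r\Big\}^2\Big]dr\ge0 .$$
Divide by $z^2$ and let $p\to\infty$, obtaining $\int r(\alpha\chi^2+\beta\chi'^2)\,dr\ge0$. Dilations of $\chi$ give $\alpha\ge0$ and $\beta\ge0$. This completes the proof of Theorem 1. ∎

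In one dimension $4\gamma''/\gamma=f''/f+\ell''$, from which $\int\gamma''^2dx=(5A-B)/16$. So the second term of Good and Gaskins does have an extension that is both additive and invariant. By Theorem 1, no polynomial extension is convex as well.

## 9. SUPERADDITIVITY

*Proof of Theorem 2.* The sufficiency is the known superadditivity of $S$ and $I$. For the necessity we first deduce convexity from (4).

The proof of (8) applies also to a product of two blocks. It shows that $\partial P_p/\partial\ell$ is a constant $a$, the same for all $p$. If (2) is used for unnormalized functions, we therefore have $\Phi_p(tf)=t\Phi_p(f)+at\log t$ for a density $f$.

Let $g_1,g_2\in\mathcal D_p$, and let $t_1,t_2$ be positive with sum one. Put
$$F_i(x,y)=t_ig_i(x)\varphi(y-iR)\quad(i=1,2),\qquad F=F_1+F_2 .$$
We claim that $\Phi_{p+1}(F)\to\Phi_{p+1}(F_1)+\Phi_{p+1}(F_2)$ as $R\to\infty$. After $y$ is translated by $iR$, the function $P_{p+1}[\log F]$ converges pointwise to $P_{p+1}[\log F_i]$. It is a polynomial in $\log F$ and the ratios $\partial^\nu F/F$. Moreover $\log F_i\le\log F\le C$, and by Jensen's inequality
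$$\int F\,|\partial^\nu F/F|^k\le\sum_i\int F_i\,|\partial^\nu F_i/F_i|^k\qquad(k\ge1).$$
Its second moment under $F_i$ is thus bounded in $R$, and the claim follows by uniform integrability. The same argument applies to the marginal of $y$.

Apply (4) to $F$ and let $R\to\infty$. The terms $\Phi_1(\varphi)+a\sum t_i\log t_i$ cancel, leaving $\sum t_i\Phi_p(g_i)\ge\Phi_p(\sum t_ig_i)$. Theorem 1 now gives (6).

Finally take $f_t=\varphi(x)\varphi(y)+t\chi(x)\chi(y)$, where $\chi$ is smooth with compact support, $\int\chi\,dx=0$ and $\int x^2\chi\,dx=1$. The marginals do not depend on $t$, so by (4) the derivative of $\Phi_2(f_t)$ vanishes at $t=0$. The first variations of $S$ and $I$ at $\varphi_2$ are sums of functions of one variable, and contribute nothing. That of $B$ is $2\Delta k-k^2$, with $k=x^2+y^2-2$, and contributes $-2\beta$. Hence $\beta=0$. ∎

## 10. THE DIRAC CATASTROPHE

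Good and Gaskins gave this name to the collapse of the estimate into spikes at the observations. Preventing it is the first duty of a penalty.

**THEOREM 3.** *If $p\ge4$, every additive, invariant and convex polynomial penalty leaves the score unbounded above on $\mathcal D_p$, for every nonempty sample. If $p\le3$, the penalty (6) with $a=0$ and $\beta>0$ gives a score that is bounded above.*

*Proof.* Let $p\ge4$. Take a smooth $\chi$ with values in $[0,1]$, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Put $v_T=\chi(-T^{-1}\log r)$, where $r=|x-X_1|$. The derivatives of $v_T$ vanish unless $e^{-2T}\le r\le e^{-T}$, and there $|\nabla v_T|+|\Delta v_T|\le C/(Tr^2)$. Hence $\int\{|\nabla v_T|^2+(\Delta v_T)^2\}dx\to0$ as $T\to\infty$.

Fix $f\in\mathcal D_p$ and $M>0$, and let $f_T$ be the density proportional to $f+Mv_T$. Near $X_1$ this is bounded above and away from zero, so (6) gives $\Phi_p(f_T)\to\Phi_p(f)$. But $f_T(X_1)\to f(X_1)+M$, while $\liminf f_T(X_i)\ge f(X_i)$ for every $i$. As $M$ is arbitrary, the score is unbounded.

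If $p\le3$, Fourier inversion and Schwarz's inequality give $\sup f\le C(1+\|\Delta f\|_2)$. Since $\|\Delta f\|_2^2\le B\sup f$, we obtain $\sup f\le C'(1+B)$. The score is then at most $N\log\{C'(1+B)\}-\beta B-cp$. ∎

## 11. PENALTIES BASED ON THE OBSERVED INFORMATION

The conclusion of Theorem 3 can be escaped without giving up any of the three conditions. Let $H=-\nabla^2\ell$ be the observed information about location, and define
$$J_\psi(f)=\int f\operatorname{tr}\psi(H)\,dx,\tag{17}$$
where $\operatorname{tr}\psi(H)$ is the sum of the values of $\psi$ at the eigenvalues of $H$. For convex $\psi$ this is well defined, possibly as $+\infty$. The choice $\psi(t)=t$ gives $I$.

**THEOREM 4.** *If $\psi:\mathbb R\to\mathbb R$ is convex and nondecreasing, then $J_\psi$ is additive, invariant, convex and superadditive. Conversely, suppose that $\Phi_p=\int f\,G_p(H)\,dx$, where $G_p$ is smooth and it and its derivatives have polynomial growth. If this penalty is additive, invariant and convex, it equals $J_\psi$ for a convex nondecreasing $\psi$.*

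*Proof.* Invariance is clear, and so is additivity over blocks, since $H$ is block diagonal for a product. We use the standard fact that $\operatorname{tr}\psi$ is convex on symmetric matrices and nondecreasing in the positive semidefinite order (Carlen, 2010, § 2).

For a mixture $f=\sum t_if_i$, put $w_i=t_if_i/f$. Differentiation gives the missing-information identity (Louis, 1982)
$$H=\sum w_iH_i-\sum w_i(\nabla\ell_i-\nabla\ell)(\nabla\ell_i-\nabla\ell)^{\mathsf T}\preceq\sum w_iH_i .$$
Hence $f\operatorname{tr}\psi(H)\le\sum t_if_i\operatorname{tr}\psi(H_i)$, which proves convexity.

For a joint density $f(x,y)$, the same identity bounds the observed information of the first marginal by $E(H_{xx}\mid x)$. By Jensen's inequality, $J_\psi(f_1)\le E\operatorname{tr}\psi(H_{xx})$, and similarly for $f_2$. The block diagonal part of $H$ is the average of $H$ and its conjugate by the reflection $(x,y)\mapsto(x,-y)$. Therefore $\operatorname{tr}\psi(H_{xx})+\operatorname{tr}\psi(H_{yy})\le\operatorname{tr}\psi(H)$, and (4) follows.

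For the converse, the tilting argument of Lemma 1 turns invariance and additivity into pointwise identities. They give $G_p=\operatorname{tr}\psi$ with $\psi=G_1$. For $p=1$, the analogue of (15) is
$$\int f\{\tfrac12\psi''(H)v''^2+\psi'(H)v'^2\}\,dx\ge0,$$
and rapidly oscillating $v$ of small support show that $\psi''\ge0$. The proof of Lemma 2 applies unchanged, with $V=\psi(H)-e^{-\ell}\{e^\ell\psi'(H)\}''$. Take $\ell=\mu x+h\cos x$. The right side of (10) is quadratic in $\mu$, with leading coefficient $-\int g\,\psi'(h\cos x)\,dx$. Since it is bounded above, this coefficient cannot be positive. Concentrating $g$ at the origin gives $\psi'(h)\ge0$. ∎

Thus a convex penalty of this kind charges for sharp peaks of $\log f$ but cannot charge extra for sharp valleys. The reason is that averaging two smooth, well separated densities creates a sharp valley between them. The charge on peaks is enough for estimation. Write $t_+=\max(t,0)$.

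**THEOREM 5.** *Let $\psi$ be convex and nondecreasing, with $\psi(t)\ge c_1t_+^q$ for all $t$, where $c_1>0$ and $q>\max(2,\tfrac12p)$. With the penalty $J_\psi$, the score is bounded above on $\mathcal D_p$ for every sample. If the observations are independent with density $f_0\in\mathcal D_p$, and $J_\psi(f_0)<\infty$, then any estimates $\hat f_N\in\mathcal D_p$ whose scores are within one unit of the supremum satisfy*
$$\int|\hat f_N-f_0|\,dx\to0\quad\text{in probability.}$$

The proof is in the Appendix. The single choice $\psi(t)=e^t$ meets the hypothesis in every dimension, and gives a finite penalty to every finite mixture of nonsingular normal densities.

The threshold $\tfrac12p$ cannot be lowered. For $\psi(t)=t_+^q$ with $1\le q<\tfrac12p$, mix into a fixed normal density a normal component at $X_1$ with scale $1/\lambda$ and weight $\lambda^{-2q}$. By convexity the penalty stays bounded, while the height at $X_1$ grows like $\lambda^{p-2q}$.

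We have not classified general nonpolynomial penalties, and we do not assert that the supremum in Theorem 5 is attained by a smooth density.

## APPENDIX. Proof of Theorem 5

Write $J=J_\psi(f)$, $u=f^{1/q}$ and $q'=q/(q-1)$, so that $\|u\|_q=1$ and $1<q'<2$. Since
$$-\Delta u=u\,(q^{-1}\operatorname{tr}H-q^{-2}|\nabla\ell|^2),$$
we have $\|(-\Delta u)_+\|_q\le CJ^{1/q}$.

Let $G$ be the kernel of $(1-\Delta)^{-1}$. It is a symmetric probability density with exponential decay. At the origin it is $O(|x|^{2-p})$ for $p\ge3$, and at most logarithmic otherwise (Stein, 1970, Chapter V). Hence $G\in L^{q'}$, because $q>\tfrac12p$. With $G_h(x)=h^{-p}G(x/h)$,
$$u=G_h*(u-h^2\Delta u)\le G_h*\{u+h^2(-\Delta u)_+\}.\tag{18}$$
For $h=1$, Hölder's inequality gives $\sup f\le C(1+J)$. So $\omega(f)\le N\log\{C(1+J)\}-J$, which is bounded above.

For consistency take $h=N^{-1/r}$, where $p<r<2q$. Put $u_0=f_0^{1/q}$ and
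$$K_N(y)=\frac1N\sum_i\frac{G_h(y-X_i)}{u_0(X_i)},\qquad \eta_N=\|K_N-u_0^{q-1}\|_{q'} .$$
The mean $EK_N=G_h*u_0^{q-1}$ converges to $u_0^{q-1}$ in $L^{q'}$. For independent variables $Y_i$ of mean zero, $E|\sum Y_i|^{q'}\le2\sum E|Y_i|^{q'}$ (von Bahr & Esseen, 1965). Applying this at each $y$ and integrating, we find that
$$E\|K_N-EK_N\|_{q'}^{q'}\le C(Nh^p)^{1-q'}\int f_0^{1-q'/q}\,dx\to0 .$$
The last integral is finite because $q'<q$ and $f_0\in\mathcal D_p$. Thus $\eta_N\to0$ in probability.

Let $f=\hat f_N$, so that $\omega(f)\ge\omega(f_0)-1$. On the event $\eta_N\le1$, the inequality $\log t\le t-1$, together with (18) and Hölder's inequality, gives
$$\frac{J-J_\psi(f_0)-1}{N}\le\frac qN\sum_i\log\frac{u(X_i)}{u_0(X_i)}\le q\Big(\int uu_0^{q-1}dx-1+\eta_N\Big)+Ch^2J^{1/q}.$$
The supremum of $Ch^2J^{1/q}-J/N$ over $J\ge0$ is a constant multiple of $(Nh^{2q})^{1/(q-1)}$, which tends to zero. Hence $\int uu_0^{q-1}dx\ge1-\eta_N-o(1)$ on this event. Finally, the inequalities of Jensen and Schwarz give
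$$\int uu_0^{q-1}dx\le\Big(\int\sqrt{ff_0}\,dx\Big)^{2/q},\qquad\Big(\int|f-f_0|\,dx\Big)^2\le8\Big(1-\int\sqrt{ff_0}\,dx\Big),$$
and the result follows. ∎

## REFERENCES

Aczél, J., Forte, B. & Ng, C. T. (1974). Why the Shannon and Hartley entropies are 'natural'. *Adv. Appl. Prob.* **6**, 131–46.

Bobkov, S. G. (2024). Fisher-type information involving higher order derivatives. arXiv:2412.10200.

Carlen, E. A. (1991). Superadditivity of Fisher's information and logarithmic Sobolev inequalities. *J. Funct. Anal.* **101**, 194–211.

Carlen, E. A. (2010). Trace inequalities and quantum entropy: an introductory course. *Contemp. Math.* **529**, 73–140.

de Montricher, G. F., Tapia, R. A. & Thompson, J. R. (1975). Nonparametric maximum likelihood estimation of probability densities by penalty function methods. *Ann. Statist.* **3**, 1329–48.

Ehm, W. & Gneiting, T. (2012). Local proper scoring rules of order two. *Ann. Statist.* **40**, 609–37.

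Good, I. J. & Gaskins, R. A. (1971). Nonparametric roughness penalties for probability densities. *Biometrika* **58**, 255–77.

Lions, P.-L. & Toscani, G. (1995). A strengthened central limit theorem for smooth densities. *J. Funct. Anal.* **129**, 148–67.

Louis, T. A. (1982). Finding the observed information matrix when using the EM algorithm. *J. R. Statist. Soc.* B **44**, 226–33.

Parry, M., Dawid, A. P. & Lauritzen, S. (2012). Proper local scoring rules. *Ann. Statist.* **40**, 561–92.

Stein, E. M. (1970). *Singular Integrals and Differentiability Properties of Functions*. Princeton University Press.

Ván, P. (2006). Unique additive information measures: Boltzmann–Gibbs–Shannon, Fisher and beyond. *Physica* A **365**, 28–33. arXiv:cond-mat/0409255.

von Bahr, B. & Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.* **36**, 299–303.

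*Some key words:* Additivity; Convexity; Entropy; Fisher information; Multivariate density estimation; Observed information; Orthogonal invariance; Roughness penalties; Superadditivity.
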